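# The Randomness Cost of Instance-Optimal Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Compressed Sensing scheme is *instance-optimal* if, on every signal in $\mathbb R^n$, its squared error is within a factor $1+\epsilon$ of that of the best $k$-term representation. With $m\ll n$ measurements, such a scheme must draw its matrix at random and fail with some probability $\delta$. We ask how many matrices it needs to draw from.

Over a wide range of parameters, we show that the answer is
$$(1+o(1))\,\frac{n}{\epsilon\,\delta\,m}$$
when the output may have somewhat more than $k$ terms. Each random bit therefore halves the number of measurements, until that number nears its optimum. If the output must have $k$ terms, the answer becomes $\Theta(n/(\epsilon^2\delta m))$. Using more measurements, we give an explicit scheme with sublinear-time reconstruction whose number of random bits is optimal up to an additive constant. We also determine the randomness needed for $p$-compressible signals with $1<p<2$.

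## 1 Introduction

Fix an orthonormal dictionary $\Psi$ for $\mathbb R^n$. A signal $\mathbf A$ has coefficients $\theta=\Psi\mathbf A$, and measuring it with $\Psi'=T\Psi$, for an $m\times n$ *transform matrix* $T$, produces $T\theta$. Euclidean error is the same for signals and coefficients, so we work with $\theta$ throughout and write $\|\cdot\|$ for the Euclidean norm. Let $\theta^k$ keep the $k$ coefficients of largest magnitude. The optimal $k$-term error is $\sigma_k(\theta)=\|\theta-\theta^k\|$.

Cormode and Muthukrishnan [7] study three kinds of signal, which differ in their need for randomness.

- *$k$-support case.* Here $\sigma_k(\theta)=0$. One fixed matrix recovers all such signals.
- *$p$-Compressible case.* The $i$th largest coefficient is $O(i^{-1/p})$. For $p<1$, one fixed matrix achieves the optimal error for the class, $O(k^{1/2-1/p})$.
- *General case.* The signal is arbitrary, and the error is compared with its own $\sigma_k(\theta)$. A fixed matrix now needs $\Omega(n)$ rows [5], while a random one needs only $O(k\log(n/k))$.

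An unusual feature of [7] is that it counts the bits that specify the matrix. It calls this attribute *succinctness*, and reports $O(\log^2 n)$ bits for the general case. This suggests asking what lies between the two extremes above. **How many measurements does each random bit save, and how many bits does instance optimality require?**

We answer these questions up to an additive constant in the number of bits, and in an asymptotic regime up to $o(1)$ bits.

## 2 The Randomness Problem

**Definition 1.** Let $1\le k\le K\le n/2$, $\epsilon>0$ and $0<\delta<1$. A *scheme with $N$ seeds* consists of $m\times n$ matrices $T_1,\dots,T_N$ and a decoder that maps $(j,T_j\theta)$ to a $K$-sparse vector $\hat\theta$. Seed $j$ *succeeds* on $\theta$ if
$$\|\theta-\hat\theta\|^2\le(1+\epsilon)\,\sigma_k(\theta)^2 .$$
We require that on every $\theta\in\mathbb R^n$, at most $\delta N$ seeds fail. The least possible $N$ is denoted $N^*$.

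Such a scheme uses $\log N$ random bits, with logarithms to base 2. We write $c,C$ for positive constants, with subscripts showing any dependence, and put
$$\Lambda=K\log(en/K)+\log(1/\delta).$$
Our results are as follows.

- **General signals.** For $K=2k$ we have $N^*=\Theta(n/(\epsilon\delta m))$, starting from the optimal order of measurements. The leading constant tends to 1 as $k$ and $K/k$ grow (Corollary 1).
- **Exactly $k$ terms.** For the outputs required in [7], $N^*=\Theta(n/(\epsilon^2\delta m))$ (Theorems 1 and 3).
- **Explicit schemes.** Both orders are attained explicitly, with $\mathrm{poly}(m)$ time per decoding round, once $m\ge k^2\log^2 n\cdot\mathrm{poly}(1/\epsilon\delta)$ (Theorem 4).
- **Compressible signals.** For $1<p<2$, the leading term of the cost is $(2-2/p)\log(n/k)$ bits (Theorem 5).

| Ref. | Signal | Output terms | Measurements | Random bits |
|---|---|---|---|---|
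| [5] | general, fixed $\epsilon$ | any | $\Omega(n)$ needed | $0$ |
| [7], explicit | general, fixed $\epsilon$ | $k$ | $O(k\log^{5/2}n)$ | $O(\log^2n)$, for $\delta=n^{-c}$ |
| Here | general | $2k$ | $m\ge C\Lambda/\epsilon$ | $\log\frac{n}{\epsilon\delta m}\pm O(1)$ |
| Here | general | $K\gg k\gg1$ | $m\gg\Lambda/\epsilon$ | $\log\frac{n}{\epsilon\delta m}\pm o(1)$ |
| Here | general | $k$ | $m\ge C\Lambda/\epsilon^2$ | $\log\frac{n}{\epsilon^2\delta m}\pm O(1)$ |
| Here, explicit | general | $2k$ | $m\ge Ck^2\log^2n/(\epsilon\delta)^3$ | $\log\frac{n}{\epsilon\delta m}+O(1)$ |
| Here | compressible, $1<p<2$ | $k$ | $m\ge C\Lambda$ | $(2-\frac2p)\log\frac nk+\log\frac{k}{\delta m}\pm O_p(1)$ |

*Table 1: Results for $\epsilon\le1/2$. A "$\pm$" indicates a matching lower bound. The lower bounds require $m$ and $\delta$ not to be too large, as specified in the theorems.*

The number of measurements is well understood when randomness is free. Gilbert, Li, Porat and Strauss [12] use $O(\epsilon^{-1}k\log(n/k))$, and Fischer and Nakos [10] give a recent fast decoder. Price and Woodruff [20] show that this order is optimal, and that $k$-term outputs need $\Omega(k/\epsilon^2)$ measurements. Gilbert et al. [13] show that $\Omega(\log(1/\delta))$ are also needed.

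The closest earlier lower bound is the deterministic one of Cohen, Dahmen and DeVore [5]. Applied to a stack of the matrices $T_j$, it gives the order $n/(\delta m)$ for constant $\epsilon$. Stacking cannot give the dependence on small $\epsilon$, because the roughly $n/(\epsilon m)$ seeds that must fail together need have no common kernel.

On the upper bound side, Iwen [16] and Clum and Mixon [4] reduce randomness for weaker guarantees that involve the $\ell_1$ norm of the tail. Johnson–Lindenstrauss families can have seeds of length $O(\log(n/\delta))$ non-explicitly; see [17]. We know of no earlier determination of the tradeoff in Definition 1. Its form is analogous to the bounds for samplers and extractors in [3, 21], although our measurements and decoders are unrestricted.

## 3 Our Algorithms

Write $\|v\|_{(s)}$ for the Euclidean norm of the $s$ largest entries of $v$. This is a norm.

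### 3.1 Defining the Transform Matrices

Call $T$ *$\eta$-isometric* if $\|(T^\top T-I)h\|_{(2K)}\le\eta\|h\|$ for every $2K$-sparse $h$. This follows from the restricted isometry property of order $\min(4K,n)$ with constant $\eta$. A matrix with independent $N(0,1/m)$ entries is therefore $\eta$-isometric with probability at least $1/2$ when $m\ge C\eta^{-2}K\log(en/K)$ [11, Chapter 9].

This property controls the large coefficients for every seed. We next bound the number of seeds that a single tail can disturb. Let $Z$ be a subset of the unit ball, and let $\omega=\mathsf E\sup_{z\in Z}\langle g,z\rangle$ for a standard Gaussian vector $g$. Note that $\omega\le\sqrt n$.

**Lemma 1 (Few bad seeds).** *Let $0<\gamma,\eta\le1/2$ and $m\ge C_\gamma\eta^{-2}\Lambda$. For every $N$ there are $\eta$-isometric matrices $T_1,\dots,T_N$ such that, for each $z\in Z$, all but at most $\delta N$ seeds satisfy*
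$$\|(T_j^\top T_j-I)z\|_{(2K)}\le\tau:=\frac1{1-\gamma}\left(\frac{(1+\eta)\,\omega}{\sqrt{\delta Nm}}+3\eta\right).$$

*Proof.* Draw the $T_j$ independently from the Gaussian distribution conditioned on being $\eta$-isometric. Taking a $\gamma$-net on each support gives a set $\mathcal H$ of $2K$-sparse unit vectors such that $\log|\mathcal H|\le C_\gamma K\log(en/K)$ and $\max_{h\in\mathcal H}\langle h,v\rangle\ge(1-\gamma)\|v\|_{(2K)}$ for all $v$.

Let $b=\lfloor\delta N\rfloor+1$. Fix a set $J$ of $b$ seeds and vectors $h_j\in\mathcal H$ for $j\in J$. Then
$$\sum_{j\in J}(T_j^\top T_j-I)h_j=\sum_{j\in J}(\|T_jh_j\|^2-1)h_j+G,\qquad G=\sum_{j\in J}(I-h_jh_j^\top)T_j^\top T_jh_j .$$
The first sum on the right has norm at most $b\eta$.

For an unconditioned Gaussian matrix, $T_j(I-h_jh_j^\top)$ is independent of $T_jh_j$. So, given vectors $T_jh_j$ of squared norm at most $1+\eta$, the vector $G$ is a centered Gaussian with covariance at most $s^2I$, where $s^2=b(1+\eta)/m$. Gaussian comparison and concentration give
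$$\sup_{z\in Z}\langle G,z\rangle\le s\big(\omega+\eta\sqrt{bm}\big) \tag{1}$$
except with probability $e^{-\eta^2bm/2}$. Conditioning these $b$ matrices to be $\eta$-isometric multiplies this bound by at most $2^b$. There are at most $(e|\mathcal H|/\delta)^b$ choices of $J$ and $(h_j)$. By the assumption on $m$, some draw satisfies (1) for all of them.

Suppose that $b$ seeds violate the conclusion for one $z\in Z$. Choosing the best $h_j\in\mathcal H$ for each gives
$$b(1-\gamma)\tau<\Big\langle z,\sum_{j\in J}(T_j^\top T_j-I)h_j\Big\rangle\le(1+\eta)\,\omega\sqrt{b/m}+3b\eta .$$
Since $b>\delta N$, this contradicts the definition of $\tau$. □

### 3.2 Reconstruction of Coefficients

**Decoding Procedure.** We use iterative hard thresholding [1]. For a $K$-sparse vector $w$, the measurements determine
$$v(w)=w+T^\top(T\theta-Tw).$$
Start with $w_0=0$, and let $w_{t+1}$ keep the $K$ largest entries of $v(w_t)$. The output $\hat\theta$ is a limit point of this sequence, or $0$ if there is none. Lemma 3 also covers stopping after finitely many rounds.

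Keeping more than $k$ terms is known to reduce the loss from thresholding [20, 22]. We need a version whose constant tends to 1.

**Lemma 2 (Thresholding).** *Let $w$ keep the $K$ largest entries of $v$, and let $\nu=\|v-\theta\|_{(2K)}$. Then $\|\theta-w\|\le\sigma_k(\theta)+2\nu$. If $K>k$, then also*
$$\|\theta-w\|^2\le\sigma_k(\theta)^2+\frac{\nu^2}{1-\sqrt{k/K}} .$$

*Proof.* Put $e=v-\theta$ and $\beta=\sqrt{k/K}$. Let $U$ index the $k$ largest entries of $\theta$, and $V$ the $K$ largest of $v$. With $P=U\setminus V$ and $Q=V\setminus U$,
$$\|\theta-w\|^2=\sigma_k(\theta)^2+\|e_V\|^2+\|\theta_P\|^2-\|\theta_Q\|^2 .$$
Since $|Q|=K-k+|P|$ and $|P|\le k$, we have $|P|\le\beta^2|Q|$, and hence $\|v_P\|\le\beta\|v_Q\|$. It follows that
$$\|\theta_P\|\le a+\beta\|\theta_Q\|,\qquad a=\|e_P\|+\beta\|e_Q\|\le\sqrt2\,\nu .$$
Using $\|\theta_Q\|\le\sigma_k(\theta)$, the squared error is at most $\sigma_k(\theta)^2+2\sqrt2\,\nu\sigma_k(\theta)+3\nu^2$. This gives the first claim.

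If $\beta<1$, maximizing over $\|\theta_Q\|$ and then applying Cauchy–Schwarz gives
$$\|\theta_P\|^2-\|\theta_Q\|^2\le\frac{a^2}{1-\beta^2}\le\frac{\|e_P\|^2+\beta\|e_Q\|^2}{1-\beta}.$$
Adding $\|e_V\|^2$ yields at most $\|e_{U\cup V}\|^2/(1-\beta)$. □

**Lemma 3 (Reconstruction accuracy).** *Let $\sigma\ge\sigma_k(\theta)$ and $\eta\le1/4$. Suppose that a map $v(\cdot)$ satisfies*
$$\|v(w)-\theta\|_{(2K)}\le\eta\|\theta^k-w\|+\tau\sigma\quad\text{for all $K$-sparse }w. \tag{2}$$
*Put $\tau'=(\tau+2\eta)/(1-2\eta)$. Then the decoding procedure gives $\|\theta-\hat\theta\|\le(1+2\tau')\sigma$. If $K\ge2k$, it also gives*
$$\|\theta-\hat\theta\|\le\Big(1+\frac{\tau'^2}{1-\sqrt{k/K}}\Big)^{1/2}\sigma .$$
*The iterate $w_{t+1}$ satisfies the same bounds with an additional term $2^{1-t}\|\theta\|$.*

*Proof.* Let $\nu_t=\|v(w_t)-\theta\|_{(2K)}$. Lemma 2 gives $\|\theta^k-w_{t+1}\|\le2\sigma+2\nu_t$, so $\nu_{t+1}\le2\eta\nu_t+(\tau+2\eta)\sigma$. Also $\nu_0\le\eta\|\theta\|+\tau\sigma$. By induction, $\nu_t\le\tau'\sigma+2^{-t}\|\theta\|$. Lemma 2 now gives the bounds on $w_{t+1}$. The iterates are thus bounded, and their limit points are $K$-sparse. □

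These lemmas combine to give the upper bound.

**Theorem 1.** *(a) Let $K\ge2k$, $\gamma>0$ and $m\ge C_\gamma\Lambda/\min(1,\epsilon)$. There is a scheme with $N$ seeds whenever*
$$N\ge\frac{1+\gamma}{1-\sqrt{k/K}}\cdot\frac{n}{\epsilon\delta m}.$$
*(b) Let $K=k$, $\epsilon\le1$ and $m\ge C\Lambda/\epsilon^2$. There is a scheme with $N$ seeds whenever $N\ge Cn/(\epsilon^2\delta m)$.*

*Proof.* Apply Lemma 1 with $Z$ the unit ball. Writing $z=\theta-\theta^k$, we have
$$v(w)-\theta=(T_j^\top T_j-I)(\theta^k-w)+(T_j^\top T_j-I)z. \tag{3}$$
So (2) holds with $\sigma=\sigma_k(\theta)$ for all but $\delta N$ seeds.

For (a), put $\tau_0^2=\epsilon(1-\sqrt{k/K})\ge\epsilon/4$. Use Lemma 1 with a small parameter $\gamma'$ and with $\eta=\gamma'\min(1,\sqrt\epsilon)$. Then
$$\tau'\le(1+O(\gamma'))\frac{\tau_0}{\sqrt{1+\gamma}}+O(\gamma')\,\tau_0 .$$
This is at most $\tau_0$ when $\gamma'$ is small in terms of $\gamma$, and Lemma 3 applies.

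For (b), take $\eta$ to be a small constant times $\epsilon$. For large $C$ we get $\tau'\le\epsilon/5$, and $(1+2\epsilon/5)^2\le1+\epsilon$. □

## 4 Lower Bounds

We must find one signal on which many seeds fail. We give each seed its own piece of the tail, which under that seed's matrix looks exactly like a change in the large coefficients. A seed may learn the pieces given to all the others, but this tells it nothing about its own. The seeds are thus the players in a hat guessing game [2]. Throughout this section, $\rho=m/n$.

### 4.1 The Sharp Bound

A decoder could compensate for errors on the large coefficients by reconstructing part of the tail. To prevent this, we need the pieces to be flat.

**Lemma 4 (Flat imitation).** *Let $T$ be any $m\times n$ matrix, $0<\beta<1$ and $\alpha=\rho/\beta$. There are an $n\times n$ matrix $F$ and a diagonal $0/1$ matrix $D$, with at most $\beta n$ zeros on its diagonal, such that*
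$$TF=TD,\qquad\sum_{t,i}F_{ti}^2\le m,\qquad|F_{ti}|\le\alpha,\qquad\sum_iF_{ti}^2\le\alpha .$$

*Proof.* Lemma 1 of Cohen et al. [6], applied to $T^\top$, states the following. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $m/\alpha$ of which differ from 1, such that the orthogonal projection $P$ onto the row space of $TW$ has $P_{tt}\le\alpha$ for all $t$.

Let $D$ indicate the positions where $W_{ii}=1$, and put $F=WPD$. Then $TF=TWD=TD$. The three bounds follow from $|F_{ti}|\le|P_{ti}|$, together with $\operatorname{tr}P\le m$, $P_{ti}^2\le P_{tt}P_{ii}$ and $\sum_iP_{ti}^2=P_{tt}$. □

**The hard signal.** Fix $0<\gamma\le1/10$, and assume
$$m\ge k,\qquad\rho\le\frac{\gamma^{12}}6\cdot\frac kK\cdot\min(\epsilon^2,1/\epsilon). \tag{4}$$
Given a scheme, take any set $J$ of $b=\min\{N,\lfloor(1-4\gamma)^2/(\epsilon\rho)\rfloor\}$ seeds. Obtain $F_j,D_j$ from Lemma 4 with $\beta=\gamma^4$.

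Choose a uniformly random $k$-set $S\subseteq[n]$. Given $S$, choose the following vectors independently, all supported on $S$:

- for each $j\in J$, a *hat* $s_j$ with independent uniform entries $\pm k^{-1/2}$;
- a *head* $x$ with independent uniform entries in $k^{-1/2}\{-M,\dots,M\}$, where $M$ will tend to infinity.

Set
$$u_j=F_js_j,\qquad y=\sum_{j\in J}u_j,\qquad\theta=x+y .$$
Since $\mathsf E\,s_js_j^\top=I/n$, we have
$$\mathsf E\|u_j\|^2\le\rho,\qquad\mathsf E\|s_j-D_js_j\|^2\le\gamma^4. \tag{5}$$
We measure the tail in the norm $\|y\|_*=\sqrt\epsilon\,\|y\|+\|y\|_{(K)}$.

**Lemma 5 (Size of the tail).** $\mathsf E\|y\|_*\le1-3\gamma$.

*Proof.* Given $S$, the $u_j$ are independent and centered. Hence $\sqrt\epsilon\,\mathsf E\|y\|\le\sqrt{\epsilon b\rho}\le1-4\gamma$.

For the other term, put $c_{ti}=\sum_{j\in J}(F_j)_{ti}^2$. Lemma 4 gives $c_{ti}\le b\alpha^2$, $\sum_ic_{ti}\le b\alpha$ and $\sum_{t,i}c_{ti}\le bm$. Given $S$, the entry $y_t$ is a weighted sum of independent signs with variance $k^{-1}\sum_{i\in S}c_{ti}$. Its fourth moment is at most three times the square of that variance. Averaging over $S$,
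$$\mathsf E\|y\|_4^4\le\frac3{kn}\sum_{t,i}c_{ti}^2+\frac3{n^2}\sum_t\Big(\sum_ic_{ti}\Big)^2\le3b^2\rho\alpha\Big(\frac\alpha k+\frac1n\Big).$$
Now $\alpha=\rho/\gamma^4\ge k/n$ and $b\rho\le1/\epsilon$. The right side is therefore at most $6\rho/(\epsilon^2\gamma^8k)$, which is at most $\gamma^4/K$ by (4). Since $\|y\|_{(K)}^4\le K\|y\|_4^4$, we obtain $\mathsf E\|y\|_{(K)}\le\gamma$. □

The norm $\|y\|_*$ need not be concentrated, so we weight each outcome by
$$\phi=\max\{0,\;1-2\gamma-\|y\|_*\}.$$
Then $0\le\phi\le1$, and $\mathsf E\phi\ge\gamma$ by Lemma 5. Put $\pi=\min\{1/2,e^{-\gamma k/2}\}$.

**Lemma 6 (Guessing a hat).** *For every $j\in J$, as $M\to\infty$,*
$$\mathsf E\big[\phi\cdot\mathbf 1(j\text{ succeeds on }\theta)\big]\le(\pi+6\gamma)\,\mathsf E\phi+o(1).$$

*Proof.* Put $y'=y-u_j$ and $x'=x+D_js_j$. By Lemma 4, $T_j\theta=T_j(x'+y')$. So the output $\hat\theta$ of seed $j$, and the vector
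$$g=(x'+y'-\hat\theta)_S,$$
are functions of $(S,x',y')$. We regard $g$ as a guess for $s_j$. Let $\mathcal G$ be the event that $\|g-s_j\|\le1-\gamma$.

*Success requires a good guess.* We have $\sigma_k(\theta)\le\|y_{S^c}\|$. Since $\hat\theta$ is $K$-sparse, we also have $\|(\theta-\hat\theta)_{S^c}\|^2\ge\|y_{S^c}\|^2-\|y\|_{(K)}^2$. Thus, if $j$ succeeds and $\phi>0$,
$$\|(\theta-\hat\theta)_S\|\le\big(\epsilon\|y\|^2+\|y\|_{(K)}^2\big)^{1/2}\le\|y\|_*<1-2\gamma .$$
Moreover,
$$g-s_j=(\theta-\hat\theta)_S-(u_j)_S-(s_j-D_js_j).$$
So $\mathcal G$ holds unless $\|u_j\|+\|s_j-D_js_j\|>\gamma$. By (5), this exception has probability at most $2(\rho+\gamma^4)/\gamma^2\le4\gamma^2$.

*A fixed guess is rarely good.* The event $\mathcal G$ implies $g\ne0$ and
$$\langle g,s_j\rangle\ge(\gamma+\|g\|^2)/2\ge\sqrt\gamma\,\|g\| .$$
For fixed $g$, symmetry and Hoeffding's inequality bound its probability by $\pi$.

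*The guess is nearly independent of the hat.* Given $S$ and all the hats, the law of $x'$ is within total variation distance $k/(2M+1)$ of the law of $x$. At a cost of $o(1)$, we may therefore treat $s_j$ as independent of $(x',y')$ given $S$. Define $\phi'$ like $\phi$, with $y'$ in place of $y$. Then
$$\mathsf E[\phi'\mathbf 1_{\mathcal G}]\le\pi\,\mathsf E\phi'+o(1).$$

Finally, $\mathsf E|\phi-\phi'|\le\mathsf E\|u_j\|_*\le(1+\sqrt\epsilon)\sqrt\rho\le\gamma^2$. Combining the three steps bounds the expectation in the lemma by $\pi\mathsf E\phi+6\gamma^2+o(1)$. The claim follows from $\mathsf E\phi\ge\gamma$. □

**Theorem 2.** *If (4) holds and $\delta<1-\pi-6\gamma$, then*
$$N^*\ge(1-\pi-6\gamma)(1-8\gamma)\,\frac n{\epsilon\delta m}.$$

*Proof.* At most $\delta N$ seeds fail on each signal. Summing Lemma 6 over $J$, letting $M\to\infty$ and dividing by $\mathsf E\phi$ gives $\delta N\ge(1-\pi-6\gamma)b$. The assumption on $\delta$ rules out $b=N$. Hence $b=\lfloor(1-4\gamma)^2/(\epsilon\rho)\rfloor$, which is at least $(1-8\gamma)/(\epsilon\rho)$ because $\epsilon\rho\le16\gamma^2$. □

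**Corollary 1.** *(a) If $K=2k$, $\delta\le1/3$ and $C\Lambda/\min(1,\epsilon)\le m\le c\min(\epsilon^2,1/\epsilon)\,n$, then $N^*=\Theta(n/(\epsilon\delta m))$.*

*(b) Suppose that $k\to\infty$, $K/k\to\infty$, $\delta$ is bounded away from 1, and*
$$\frac{\Lambda}{\min(1,\epsilon)}=o(m),\qquad m=o\Big(\min(\epsilon^2,1/\epsilon)\,\frac{nk}K\Big).$$
*Then*
$$N^*=(1+o(1))\,\frac n{\epsilon\delta m}.$$

Both parts follow from Theorems 1(a) and 2. For (a), take $\gamma=1/100$. For (b), take $\gamma$ fixed and arbitrarily small, and note that $\pi\to0$.

The corollary allows large $\epsilon$, so it also describes schemes with very few seeds. In the regime of (b), the best approximation factor with $N$ seeds is $1+(1+o(1))\,n/(\delta mN)$.

### 4.2 Outputs with Exactly $k$ Terms

When $K=k$, the decoder can be forced to choose between two nearly equal coefficients. Near ties also underlie the measurement lower bound in [20].

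**Theorem 3.** *If $K=k$, $\epsilon\le1/2$, $\delta<1/16$ and $m\le n/1000$, then $N^*\ge cn/(\epsilon^2\delta m)$.*

*Proof.* Let $P_j$ project orthogonally onto the row space of $T_j$. The $\lfloor n/2\rfloor$ vectors $e_{2i-1}-e_{2i}$ are orthogonal. So for one of them, say $u=e_1-e_2$, the numbers $\rho_j=\|P_ju\|^2/2$ have average at most $3\rho$. At least half the seeds have $\rho_j\le6\rho$. For these, define $z_j$ by
$$u+z_j=\frac{(I-P_j)u}{1-\rho_j}\in\ker T_j .$$
Then $z_j\perp u$ and $\|z_j\|^2=2\rho_j/(1-\rho_j)\le24\rho$.

Put $a=1/\epsilon\ge2$. Choose a set $J$ of $b=\min\{\lceil N/2\rceil,\lfloor a^2/(3072\rho)\rfloor\}\ge1$ such seeds, so that $\sum_{j\in J}\|z_j\|^2\le a^2/128$. For independent uniform signs $s_0$ and $(s_j)_{j\in J}$, set
$$y=\sum_{j\in J}s_jz_j,\qquad\theta=3a\sum_{i=3}^{k+1}e_i+a(e_1+e_2)+s_0u+y .$$

Suppose that $\|y\|\le a/4$. Since $y_1=y_2$, the first two coefficients are $a'+s_0$ and $a'-s_0$, where $3a/4\le a'\le5a/4$. They occupy positions $k$ and $k+1$ in order of magnitude, and $\sigma_k(\theta)^2\le(a'-1)^2+a^2/16<2a^2$. An output whose support is not the top $k$ positions has excess squared error at least
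$$(a'+1)^2-(a'-1)^2\ge3a>\epsilon\,\sigma_k(\theta)^2 .$$
A successful output therefore determines $s_0$.

Fix $j\in J$. By Markov's inequality, $\|y-s_jz_j\|\le a/8$ with probability at least $1/2$. In that case $\|y\|\le a/4$ for both values of $s_j$. The choices $(s_0,s_j)=(1,1)$ and $(-1,-1)$ give the same measurements under $T_j$, so seed $j$ fails on one of them.

Thus each $j\in J$ fails with probability at least $1/8$, and $\delta N\ge b/8$. Since $\delta<1/16$ rules out $b=\lceil N/2\rceil$, the theorem follows. □

## 5 An Explicit Dictionary Transformation

The matrices in Theorem 1 come from an existence proof. We now construct a scheme with the same order of seeds, using more measurements.

Let $\epsilon\le1$. Either set $K=2k$ and $\xi=\sqrt\epsilon$, or set $K=k$ and $\xi=\epsilon$. Assume
$$Ck^2\log^2n/(\xi^2\delta)^3\le m\le n. \tag{6}$$
Every interval $(X,2X]$ with $X\ge7$ contains a prime congruent to 1 modulo 4. Choose such a prime $\ell$ for $X=C_0/(\xi^2\delta)$, where $C_0$ is a large constant. Put $\Delta=2(\ell+1)$ and $d=\lceil\log n\rceil$. Let $q$ be the largest power of two with $\Delta q^2\le m$. If $C$ is large in terms of $C_0$, then (6) gives
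$$d/q\le1/(2K\ell).$$
Choose a second such prime $Q$ for $X=n/q^2\ge\Delta$. The number of seeds will be
$$N=Q+1\le9\Delta n/m=O\big(n/(\xi^2\delta m)\big).$$

The construction has three pieces.

- **Polynomial bases.** Fix distinct polynomials $f_1,\dots,f_{2N}$ over $\mathbb F_q$ of degree at most $d$ with zero constant term, reading the coefficients of $f_i$ from the base-$q$ digits of $i-1$. Let $W$ be the $\pm1$ Walsh–Hadamard matrix of order $q$. Define $U_i$, with rows $(t,y)\in\mathbb F_q^2$ and columns $(c,e)\in\mathbb F_q^2$, by
$$(U_i)_{(t,y),(c,e)}=q^{-1/2}\,W_{t,e}\,\mathbf 1[y=f_i(t)+c].$$
This combines DeVore's matrices [8] with the insertion of Hadamard rows used in [9].

- **Signs.** Let $H$ be Paley's Hadamard matrix of order $2(Q+1)=2N$. For $a\in[2N]$, let $B_a$ consist of the first $n$ columns of $[\,H_{a,1}U_1\mid\dots\mid H_{a,2N}U_{2N}\,]$.

- **Expander.** Lubotzky, Phillips and Sarnak [18] give an explicit $(\ell+1)$-regular multigraph on the $N$ points of the projective line over $\mathbb F_Q$. All its eigenvalues other than the largest have magnitude at most $2\sqrt\ell$. Assign two indices $a$ to each vertex. Let $\Gamma(j)$ be the multiset of the $\Delta$ indices assigned to neighbors of $j$. Sampling by expander neighborhoods follows [14].

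The matrix $T_j$ is the stack of the matrices $\Delta^{-1/2}B_a$ for $a\in\Gamma(j)$, padded with zero rows if necessary. Below, $\mathsf E_a$ and $\mathsf E_j$ denote uniform averages.

**Lemma 7 (Accurate estimation).** *Each $T_j$ is $(1/\ell)$-isometric. For every $z$, we have $\mathsf E_j\|T_jz\|^2=\|z\|^2$ and*
$$\Big(\mathsf E_j\|(T_j^\top T_j-I)z\|_{(2K)}^2\Big)^{1/2}\le12\|z\|/\sqrt\ell .$$

*Proof.* Each $U_i$ is orthogonal, and distinct polynomials agree in at most $d$ places. So each $B_a$, and hence each $T_j$, has unit columns with pairwise inner products at most $d/q\le1/(2K\ell)$ in magnitude. This gives the first claim. Orthogonality of the columns of $H$ gives $\mathsf E_aB_a^\top B_a=I$, and the second claim follows because the graph is regular.

For the third, put $r(a)=(B_a^\top B_a-I)z$, so that $\mathsf E_ar(a)=0$. Write $r(a)=r_1(a)+r_2(a)$, where $r_1(a)$ keeps the $2K\ell$ largest entries. By Gershgorin's theorem, any $2K\ell$ columns of $B_a$ have operator norm at most $\sqrt2$. Hence $\|r_1(a)\|\le\sqrt2\|B_az\|+\|z\|$. It follows that
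$$\big(\mathsf E_a\|r_1(a)\|^2\big)^{1/2}\le3\|z\|,\qquad\|r_2(a)\|_{(2K)}\le\|r_1(a)\|/\sqrt\ell .$$
Now
$$(T_j^\top T_j-I)z=\sum_{i=1}^2\Big(\frac1\Delta\sum_{a\in\Gamma(j)}r_i(a)-\mathsf E_ar_i(a)\Big).$$
Applying the eigenvalue bound to each coordinate, the term $i=1$ has root mean square Euclidean norm at most $(2/\sqrt\ell)\cdot3\|z\|$. By convexity and regularity, the term $i=2$ has root mean square $\|\cdot\|_{(2K)}$ norm at most $2\cdot3\|z\|/\sqrt\ell$. □

To avoid computing all $n$ entries of $v(w)$, we find the large ones by list decoding, an approach used for sparse recovery in [19].

**Lemma 8 (Coefficient identification).** *Given $a$ and $r\in\mathbb R^{q^2}$, in time $\mathrm{poly}(q)$ we can find a list containing every position where $B_a^\top r$ has magnitude greater than $2\sqrt{d/q}\,\|r\|$.*

*Proof.* Assume $r\ne0$. Given nonnegative integer weights $\lambda_{t,y}$, the weighted Guruswami–Sudan algorithm [15] finds all polynomials $f$ of degree at most $d$ with
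$$\sum_t\lambda_{t,f(t)}>\Big(d\sum_{t,y}\lambda_{t,y}^2\Big)^{1/2},$$
in time polynomial in $q$ and the total weight.

Take $\lambda_{t,y}=\lfloor q|r_{t,y}|/\|r\|\rfloor$, so that the right side is at most $q\sqrt d$. If column $(i,c,e)$ is one of those sought, then $f=f_i+c$ satisfies $\sum_t|r_{t,f(t)}|>2\sqrt d\,\|r\|$. Its weight exceeds $2q\sqrt d-q\ge q\sqrt d$, so $f$ is found. For each polynomial found, list its at most $q$ columns. □

**Theorem 4.** *Under (6), the matrices above give a scheme with $O(n/(\epsilon\delta m))$ seeds for $K=2k$, and with $O(n/(\epsilon^2\delta m))$ seeds for $K=k$. Given the two primes, any column of any $T_j$ can be computed in time $\mathrm{poly}(m)$. Each decoding round takes $\mathrm{poly}(m)$ arithmetic operations. For every $\theta$ and all but $\delta N$ seeds,*
$$\|\theta-w_{t+1}\|\le\sqrt{1+\epsilon}\;\sigma_k(\theta)+2^{1-t}\|\theta\|\quad\text{for all }t .$$

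*Proof.* Given $w$, apply Lemma 8 to the residual $B_a(\theta-w)$ for each $a\in\Gamma(j)$. Let $\tilde v(w)$ agree with $v(w)$ on these lists and on the support of $w$, and be zero elsewhere. Columns are computed from polynomial evaluations, Legendre symbols and the $\ell+1$ generators of the graph. Hence $\tilde v(w)$ takes $\mathrm{poly}(m)$ operations.

Each omitted entry has magnitude at most $2\sqrt{d/q}\,\|T_j(\theta-w)\|$. With $z=\theta-\theta^k$, this gives
$$\|\tilde v(w)-v(w)\|_{(2K)}\le\frac2{\sqrt\ell}\big(\|T_jz\|+\sqrt2\,\|\theta^k-w\|\big).$$
Together with (3) and Lemma 7, we obtain
$$\|\tilde v(w)-\theta\|_{(2K)}\le\frac4{\sqrt\ell}\|\theta^k-w\|+Y_j,\qquad Y_j=\|(T_j^\top T_j-I)z\|_{(2K)}+\frac2{\sqrt\ell}\|T_jz\| .$$
The quantity $Y_j$ does not depend on $w$, and its root mean square is at most $14\|z\|/\sqrt\ell$. By Markov's inequality, for all but $\delta N$ seeds the map $\tilde v$ satisfies (2) with $\sigma=\|z\|$, $\eta=4/\sqrt\ell$ and $\tau=14/\sqrt{\delta\ell}$. For large $C_0$ we have $\eta\le1/4$ and $\tau'\le\xi/5$. Lemma 3 completes the proof in both cases. □

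The primes are found once, deterministically, and occupy $O(\log n)$ bits. To use a whole number of coin tosses, build the scheme for $\delta/2$ and keep $2^{\lfloor\log N\rfloor}$ of its seeds.

## 6 The $p$-Compressible Case

Let $\mathcal C_p$ be the set of vectors whose $i$th largest magnitude is at most $i^{-1/p}$ for every $i$. The $k$-term error over this class is $O_p(k^{1/2-1/p})$ for all $p<2$. We consider $1<p<2$, which lies between the range treated in [7] and the general case. Put
$$N_p=\frac k{\delta m}\Big(\frac nk\Big)^{2-2/p}.$$

**Theorem 5.** *Let $1<p<2$ and $K=k$.*

*(a) If $m\ge C\Lambda$ and $N\ge N_p$, there are $N$ matrices such that every $\theta\in\mathcal C_p$ is recovered with error at most $C_pk^{1/2-1/p}$ by all but $\delta N$ of them.*

*(b) Let $\delta<1/2$, $R\ge1$ and $Rk^{1/2-1/p}\le1/2$. If $N$ matrices and any decoder achieve error $Rk^{1/2-1/p}$ in this sense, then $2\delta N+1\ge\delta N_p/(8R^2)$.*

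*Thus $\Theta_p(N_p)$ seeds are necessary and sufficient for the error in (a), once $k$ and $\delta N_p$ exceed constants depending on $p$.*

*Proof.* (a) Every $\theta\in\mathcal C_p$ has $\sigma_k(\theta)\le\sigma:=(2/p-1)^{-1/2}k^{1/2-1/p}$. Take $Z=\{(\theta-\theta^k)/\sigma:\theta\in\mathcal C_p\}$. The $i$th largest magnitude in a standard Gaussian vector has mean $O(\sqrt{\log(en/i)})$. Therefore
$$\omega\le\frac C\sigma\sum_{i=1}^ni^{-1/p}\sqrt{\log(en/i)}\le\frac{C_p\,n^{1-1/p}}\sigma ,$$
so $\omega^2=O_p(\delta N_pm)$. Lemma 1 with $\gamma=\eta=1/4$ gives $\tau=O_p(1)$. Now apply (3) and Lemma 3.

(b) We apply the kernel argument of [5] to a stack of $b=2\lfloor\delta N\rfloor+1\le N$ matrices. If $bm\ge n/2$, then $b\ge\delta N_p/2$ and we are done.

Otherwise, let $P$ project orthogonally onto the span of their rows, and choose $i$ with $P_{ii}\le bm/n$. The vector $h=(I-P)e_i/(1-P_{ii})$ lies in all $b$ kernels. It satisfies $h_i=1$ and $\|h-e_i\|^2\le2bm/n$, and so
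$$\|h\|_p\le L:=1+n^{1/p-1}\sqrt{2bm}.$$
Both $h/L$ and $-h/L$ belong to $\mathcal C_p$. One of the $b$ seeds succeeds on both, and it gives them the same output. Hence $1/L\le Rk^{1/2-1/p}\le1/2$. It follows that $L-1\ge L/2\ge k^{1/p-1/2}/(2R)$. Squaring gives $b\ge\delta N_p/(8R^2)$. □

## 7 Concluding Remarks

In the regime of Corollary 1(b), an optimal scheme with $r$ random bits satisfies
$$\epsilon\cdot\delta\cdot m\cdot2^r=(1+o(1))\,n .$$
The randomness has to be spent on the measurements. Lemma 6 holds for each fixing of any private coins of the decoder, so such coins do not help. A non-uniform choice of seed does not help either: take $J$ to be the $b$ most likely seeds, whose total probability is at least $b/N$.

Two questions remain open. Our explicit scheme needs a number of measurements quadratic in $k$ and polynomial in $1/\delta$, and we do not know an explicit scheme that is optimal in both measurements and seeds. Also, Theorem 2 uses the sparsity of the output through condition (4). We do not know whether dense outputs, which can recover part of the tail, reduce the dependence on $\epsilon$.
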